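# On the Price of Unknown Noise Proportions for Nearest Neighbor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robust $k$-Nearest Neighbor (R$k$NN) rule of Gao, Yang and Zhou reads unknown noise proportions off the extreme local averages of the labels. This work determines how far that rule can be improved when the conditional probability is Lipschitz on $[0,1]^d$ and the marginal distribution is arbitrary. Let $\lambda$ be the Tsybakov exponent, and suppose that in each class the instances that are pure up to $u$ have mass at least of order $u^\gamma$. We prove that the minimax excess error has exact order
$$
n^{-\frac{1+\lambda}{d+2+\lambda}}+\big(n\log^{2d+3}n\big)^{-\frac{1+\lambda}{d+2+\gamma}} .
$$
We also find the exact order for the best-tuned R$k$NN. It is optimal if and only if $\gamma<\lambda$. For $\gamma>\lambda$, it needs $\log^{2d+4}n$ times as many examples as an optimal learner. The optimum is attained by keeping the nearest neighbor vote and replacing the noise estimator with a multiscale Chebyshev test, which needs no knowledge of the marginal or of either exponent.

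## 1 Introduction

A nearest neighbor vote averages labels, so it tolerates labels that are flipped at random. Gao, Yang and Zhou (2016) quantified this for Lipschitz conditional probabilities, with no condition on the distribution of the instances. Equal flip probabilities leave the vote consistent. Unequal ones move the correct voting threshold away from $1/2$. Their R$k$NN rule estimates the new threshold from the largest and smallest $k'$-nearest neighbor averages in the sample.

Their guarantee for R$k$NN assumes that the noise proportions are given. They report that the estimated proportions are often inaccurate, and they ask what happens under the Tsybakov condition. This work studies what the estimation step must cost in their density-free setting, and whether extreme local averages are the best way to perform it. The contributions are as follows.

- We prove a lower bound for all learners. It holds even if the marginal and one of the two noise proportions are revealed. It also shows that, in the worst case, the difference of the proportions is as hard to estimate as the proportions themselves.
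- We determine the worst-case excess error of R$k$NN, optimized over both of its parameters, up to a constant factor.
- We construct a noise estimator that attains the lower bound, together with a finite-sample guarantee for each individual distribution. It is more accurate than the local averages of R$k$NN by an unbounded factor. Hence unknown noise leaves the clean-label rate intact exactly when $\gamma\le\lambda$.

**Related Work**

The noise proportions are identifiable when both classes have nearly pure instances, called anchors (Scott et al., 2013). They can then be estimated from the extremes of the corrupted conditional probability (Menon et al., 2015; Liu and Tao, 2016). Scott (2015) obtained an essentially parametric rate when there are pure sets of positive mass in a fixed VC class. Cannings et al. (2020) analyzed uncorrected nearest neighbor under noise.

The closest results are those of Reeve and Kabán. They showed that R$k$NN attains the clean-label rate up to a logarithm under a smoothness condition tied to the marginal (2019a). They also found minimax rates up to logarithms under tail and range conditions on a local density (2019b). The two powers of $n$ in our rate appear there, with tail exponent $1$ and range exponent $1/\gamma$. Their range condition guarantees anchor mass only of order $u^{d+\gamma}$, so their lower bound does not transfer to our class. We show that the same power persists with mass $u^\gamma$, and we determine the logarithmic factor, which turns out to help the learner. The first term of our rate is the clean-label rate of Audibert and Tsybakov (2007).

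Moment matching and unbiased estimation of polynomials are established tools for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Juditsky and Nemirovski (2002) used them to test positivity of a smooth signal up to logarithmic factors. We take the idea of inverting Chebyshev tests from Carpentier et al. (2021), who estimate the smallest coordinate of a Gaussian mean. Two difficulties are absent from their model. Here the function varies within a cell by much more than the target accuracy, and the cells have unknown and very unequal masses. We handle these by a multiscale truncation and by a stopping rule.

Section 2 fixes notation, and Section 3 states the lower bound and the rate of R$k$NN. Section 4 describes the optimal method. Section 5 contains the proofs, and Section 6 concludes.

## 2 Preliminaries

Let $\mathcal X=[0,1]^d$, and let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $\mu$ and $\eta(x)=\Pr[y=1\mid x]$. A classifier $\phi$ has excess error
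$$
\mathcal E(\phi)=R_{\mathcal D}(\phi)-R^*_{\mathcal D}=\int|2\eta-1|\,I\big[\phi\ne I[\eta\ge 1/2]\big]\,d\mu .
$$
The learner sees $n$ independent examples. Each label $1$ has been flipped with probability $\tau_+$, and each label $0$ with probability $\tau_-$. Put $\kappa=1-\tau_+-\tau_->0$. The observed label has conditional mean $f=\kappa\eta+\tau_-$, so
$$
f-\theta^*=\kappa(\eta-1/2),\qquad \theta^*=(1+\tau_--\tau_+)/2. \tag{1}
$$

Fix $\lambda,\gamma\ge0$ and $0<\bar\tau<1$. Let $\mathcal P$ be the class of triples $(\mathcal D,\tau_+,\tau_-)$ with $\tau_++\tau_-\le\bar\tau$ that satisfy the following conditions.

- **Smoothness:** $\eta$ is $L$-Lipschitz in the Euclidean norm.
- **Tsybakov condition:** $\mu(|\eta-1/2|\le u)\le C_0u^\lambda$ for all $u>0$.
- **Anchor condition:** $\mu(\eta\le u)\ge c_0u^\gamma$ and $\mu(\eta\ge1-u)\ge c_0u^\gamma$ for $0<u\le1$.

The last two conditions concern only the law of $\eta(x)$. For example, take a smooth $\eta$ with range $[0,1]$ and a uniform marginal. If $\eta$ crosses $1/2$ transversally and has nondegenerate extremes, then $\lambda=1$ and $\gamma=d/2$. We assume $L\ge8$, $C_0\ge4^\lambda$ and $0<c_0\le1/8$; these numerical restrictions are used only for lower bounds. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on the parameters of $\mathcal P$.

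Let $f_k(x)$ be the mean observed label of the $k$ nearest neighbors of $x$. Distance ties are broken without looking at the labels. Let $\bar y_j$ be the mean label of the $j$th example and its $k'$ nearest neighbors. The R$k$NN classifier is
$$
\phi_{k,k'}(x)=I[f_k(x)\ge\hat\theta],\qquad \hat\theta=\tfrac12\big(\min_j\bar y_j+\max_j\bar y_j\big).
$$
This is the threshold form used by Reeve and Kabán (2019a). It differs from the original description only at exact ties, once the two interchanged subscripts in the printed noise estimates are corrected.

We write $T_J$ for the Chebyshev polynomial of degree $J$. Its derivative is a nonnegative combination of Chebyshev polynomials, and hence so is each higher derivative. Therefore
$$
|T_J^{(j)}(x)|\le T_J^{(j)}(x')\quad\text{for }j\ge0,\ x'\ge1,\ -1\le x\le x'. \tag{2}
$$
In particular, $T_J(1+y)$ has nonnegative coefficients as a polynomial in $y$. The identity $T_J(\cosh a)=\cosh(Ja)$ gives
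$$
T_J(1+y)\le e^{J\sqrt{2y}}\quad(y\ge0),\qquad T_J(1+y)\ge\tfrac12e^{J\sqrt y}\quad(0\le y\le1). \tag{3}
$$

## 3 Theoretical Analysis

The results involve three scales:
$$
\alpha_n=n^{-\frac1{d+2+\lambda}},\qquad
\rho_n=\big(n\log^{2d+3}n\big)^{-\frac1{d+2+\gamma}},\qquad
\sigma_n=\Big(\frac{\log n}n\Big)^{\frac1{d+2+\gamma}} .
$$
We begin with the limit that no learner can pass.

**Theorem 1.** *For all large $n$, every learner $\hat\phi$ and every estimator $\hat\Delta$ satisfy*
$$
\sup_{\mathcal P}E[\mathcal E(\hat\phi)]\ge c\big(\alpha_n^{1+\lambda}+\rho_n^{1+\lambda}\big),\qquad
\sup_{\mathcal P}E\big|\hat\Delta-(\tau_+-\tau_-)\big|\ge c\rho_n .
$$
*Both bounds remain valid if $\mu$ is given and $\tau_-$ is known to be $0$.*

The case $\gamma=0$ shows that noise estimation suffers from the curse of dimensionality even when both classes have perfectly pure sets of constant mass. The next theorem locates R$k$NN relative to this limit.

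**Theorem 2.** *With the minimum taken over deterministic parameters,*
$$
\min_{1\le k,k'\le n/10}\ \sup_{\mathcal P}E[\mathcal E(\phi_{k,k'})]\asymp\alpha_n^{1+\lambda}+\sigma_n^{1+\lambda}.
$$

Section 4 shows that Theorem 1 is tight. The sample sizes needed for excess error $u^{1+\lambda}$ therefore have the following orders as $u\to0$.

| Regime | Optimal learner | Best R$k$NN |
|---|---|---|
| $\gamma<\lambda$ | $u^{-(d+2+\lambda)}$ | $u^{-(d+2+\lambda)}$ |
| $\gamma=\lambda$ | $u^{-(d+2+\lambda)}$ | $u^{-(d+2+\lambda)}\log(1/u)$ |
| $\gamma>\lambda$ | $u^{-(d+2+\gamma)}/\log^{2d+3}(1/u)$ | $u^{-(d+2+\gamma)}\log(1/u)$ |

## 4 The C$k$NN Approach

We need to estimate $M=1-\tau_+$, the top value of $f$. To test a candidate $\theta$, consider $T_J(1+(f-\theta)/H)$ on a region where $|f-\theta|\le H$. This quantity lies in $[-1,1]$ if $\theta\ge M$. It is large wherever $f$ exceeds $\theta$ by a large multiple of $H/J^2$. With cubes of side $h\asymp H$ and degree $J\asymp\log(1/h)$, one may therefore hope for accuracy $t\asymp h/\log^2(1/h)$.

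No single cube size delivers this. Averages over cubes of side $h$ have bias of order $h$, while averages over cubes of side $t$ are too noisy to be raised to the power $J$. We write the fine average as a coarse average plus increments between successive scales. Finer increments are smaller, so only their low powers need to be kept.

Set
$$
K=\max\{1,L\}\sqrt d,\quad D=(d+6)^2,\quad B=7K+D+2,\quad \varepsilon=\frac1{6000(d+4)\sqrt B}.
$$
Let $h\le h_0$ be a negative power of $2$, where $h_0=h_0(d,L)\le2^{-8}$ is sufficiently small. Put $\Lambda=\log(1/h)$, and let $m$ be the largest integer with $2^m\le(\varepsilon\Lambda)^2$. Write $h_\ell=2^{-\ell}h$ for $0\le\ell\le m$, and $t=h_m$.

The dyadic cubes of side $h_\ell$ partition $\mathcal X$ and are said to have *level* $\ell$. Cubes of level $m$ are called *cells*. For a cell $R$, let $R_\ell$ be its ancestor at level $\ell$. For $0\le s<m$ and $s\le\ell\le m$, define
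$$
H_s=Bh_s,\qquad J_s=\big\lceil(s+1)\sqrt{H_s/t}\,\big\rceil,\qquad q_{s,\ell}=\big\lceil4J_s2^{(s-\ell)/2}\big\rceil .
$$
These definitions imply
$$
q_{s,\ell}\le10\sqrt B\,\varepsilon\Lambda\,(\ell+1)2^{-\ell/2}\le\Lambda. \tag{4}
$$
Expand $T_{J_s}(1+g_s+\dots+g_m)$ into monomials, and delete those in which some $g_\ell$ has exponent above $q_{s,\ell}$. Call the resulting polynomial $P_s(g_s,\dots,g_m)$.

---

**Algorithm 1: Lower confidence bound at scale $h$**

**Input:** $2N$ corrupted examples.

1. Put $w=\Lambda/(Nh^{d+2})$, and return $0$ if $w>1$. Use $N$ examples as a pilot sample, with empirical marginal $\hat\mu$ and label average $\hat f_Q$ in each cube $Q$.
2. From the other $N$ examples, form disjoint folds $(\ell,i)$ of size $\lfloor2^{-\ell-1}N/\Lambda\rfloor$, for $0\le\ell\le m$ and $1\le i\le\Lambda$. Let $\hat f^{\ell,i}_Q$ be the label average of that fold in $Q$, or $0$ if it has no example there.
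3. Call a level-$\ell$ cube $Q$ *dense* if $\hat\mu(Q)\ge wh_\ell^d$. Call it *heavy* if $\hat\mu(Q)\ge2^{\ell(d+2)}wh_\ell^d$, that is, if it holds at least $\Lambda/h_\ell^2$ pilot examples. A cell $R$ is *regular* if $R_0,\dots,R_m$ are all dense; then $R_0$ is heavy. Let $G_s$ be the set of regular cells for which $s$ is the largest level with $R_s$ heavy.
4. For $s<m$ and $\theta\in t\mathbb Z\cap[0,1]$, put
$$G_{s,\theta}=\{R\in G_s:|\hat f_{R_s}-\theta|\le(B-2K)h_s\}.$$
For $R\in G_{s,\theta}$, obtain $\hat P_R$ from $P_s$ by replacing each power $g_\ell^j$ with $\prod_{i=1}^j\hat g_{\ell,i}$, where
$$
\hat g_{s,i}=\frac{\hat f^{s,i}_{R_s}-\theta}{H_s},\qquad
\hat g_{\ell,i}=\frac{\hat f^{\ell,i}_{R_\ell}-\hat f^{\ell,i}_{R_{\ell-1}}}{H_s}\quad(\ell>s).
$$
5. Put $V_{s,\theta}=\sum_{R\in G_{s,\theta}}\hat\mu(R)\hat P_R$ and $W_s=2^{(s+1)(d+2)}w$. *Reject* $\theta$ if $V_{s,\theta}>3W_s$ for some $s<m$.

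**Output:** the maximum $U$ of $0$, the rejected values $\theta$, and the numbers $\hat f_R-Kt$ for $R\in G_m$.

---

For each dyadic $h\in[1/n,h_0]$, let $r_h$ be the least odd integer that is at least $16\log n/\Lambda$. Run Algorithm 1 on $r_h$ disjoint groups with $N=\lfloor n/(2r_h)\rfloor$, and take the median of the outputs. Define $1-\hat\tau_+$ as the largest of these medians over $h$. Define $\hat\tau_-$ in the same way after exchanging the two labels. The procedure uses only $d$ and $L$.

**Theorem 3.** *There are $C$ and $n_0$, depending only on $d$ and $L$, with the following property. Let $n\ge n_0$, let $\eta$ be $L$-Lipschitz, and let $\mu$ be arbitrary. If $u\in(0,1)$ satisfies*
$$
n\,\mu(\eta\ge1-u)\,\big(u\log^2(1/u)\big)^{d+2}\ge\log n, \tag{5}
$$
*then $0\le\hat\tau_+-\tau_+\le Cu$ with probability at least $1-1/n$. The same holds for $\hat\tau_-$, with $\mu(\eta\le u)$ in (5).*

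The Chebyshev $k$-Nearest Neighbor (C$k$NN) classifier is
$$
\phi^{\rm C}_k(x)=I\big[f_k(x)\ge(1+\hat\tau_--\hat\tau_+)/2\big].
$$

**Theorem 4.** *For $k=\lceil\alpha_n^{-2}\rceil$ and all large $n$,*
$$
\sup_{\mathcal P}E[\mathcal E(\phi^{\rm C}_k)]\le C\big(\alpha_n^{1+\lambda}+\rho_n^{1+\lambda}\big),\qquad
\sup_{\mathcal P}E|\hat\tau_\pm-\tau_\pm|\le C\rho_n .
$$
*Thus both bounds of Theorem 1 give the exact minimax order.*

## 5 Proofs

### 5.1 Proof of Theorem 1

All our hard distributions are supported on three points and a grid. The points are $z_j=(j/8,0,\dots,0)$ for $j=0,1,2$. For small $\delta>0$, the grid is
$$
\Gamma_\delta=\{1/2+i\delta: i\in\mathbb Z,\ 0\le i<1/(2\delta)\}^d,\qquad (2\delta)^{-d}\le|\Gamma_\delta|\le\delta^{-d}.
$$
The grid has total mass $p\le1/4$, spread evenly, and $z_0$ has mass at most $1/4$. The points $z_1$ and $z_2$ share the rest equally, so each has mass at least $1/4$.

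Two observations will verify smoothness and the Tsybakov condition.

- If the values of $\eta$ on the grid lie in an interval of length $8\delta$, then $\eta$ is $8$-Lipschitz on the support. It extends to an $8$-Lipschitz function from $\mathcal X$ to $[0,1]$.
- Suppose that $|\eta-1/2|\ge\zeta$ on a set of mass $\zeta^\lambda/4$, and $|\eta-1/2|>1/4$ on the rest of the support. Then the Tsybakov condition holds, because $C_0\ge4^\lambda$.

**The term $\rho_n$.** Let $J=\lceil4\log n\rceil$ and $z=\cosh(1/J)$. For a small constant $c_1$, set
$$
\delta=c_1J^2\rho_n,\qquad t=\delta(z-1)\in[c_1\rho_n/2,\ c_1\rho_n],\qquad\beta=1-\bar\tau/2 .
$$
Take $p=(2t)^\gamma/4$ and $\mu(z_0)=(t/4)^\lambda/4$. Let $\nu_0,\nu_1$ be the measures in Lemma 1 below.

Under hypothesis $a\in\{0,1\}$, draw independent variables $\xi_x\sim\nu_a$ for $x\in\Gamma_\delta$, and set
$$
f(x)=\beta+\delta\xi_x,\qquad f(z_0)=\frac{\beta+\delta}2+\frac t4,\qquad f(z_1)=0,\qquad f(z_2)=\beta+\delta .
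$$
Let $\tau_-=0$, $1-\tau_+=\kappa_a:=\beta+\delta+at$, and $\eta=f/\kappa_a$. For large $n$ we have $\beta\le\kappa_a\le1$, so the noise is admissible. The grid values of $\eta$ lie in $[1-6\delta,1]$, and
$$
\eta(z_0)-1/2=(-1)^a\,t/(4\kappa_a).
$$
Smoothness and the Tsybakov condition follow, with $\zeta=t/4$.

Under hypothesis $0$, the points $z_1,z_2$ give the anchor condition. Under hypothesis $1$, with probability $1-o(1)$, at least half of the grid has $\xi_x=z$ and hence $\eta=1$. This gives mass $(2t)^\gamma/8$, which suffices for $u\le2t$. For $u>2t$ we use $\eta(z_2)\ge1-2t$. The point $z_1$ still serves the other class. So the random instance belongs to $\mathcal P$ with probability $1-o(1)$ under both hypotheses.

We now compare the two mixture laws of the sample. The unlabeled examples have the same law under both. Given them, labels at different support points are independent, and their laws at $z_0,z_1,z_2$ agree.

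Consider a grid point that holds $N$ examples, and put $v=\beta(1-\beta)$. Relative to independent Bernoulli$(\beta)$ labels, its labels have density
$$
F_a=\int\prod_{i=1}^N\big(1+\delta\xi(y_i-\beta)/v\big)\,\nu_a(d\xi).
$$
Distinct products of the variables $y_i-\beta$ are orthogonal under the reference law. The first $J$ moments of $\nu_0$ and $\nu_1$ agree, and $|\xi|\le2$. Hence
$$
\|F_1-F_0\|_2^2=\sum_{j>J}\binom Nj\Big(\frac{\delta^2}v\Big)^j\Big(\int\xi^j\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{j>J}\binom Nj\Big(\frac{4\delta^2}v\Big)^j .
$$
We have $E\binom Nj\le(np/|\Gamma_\delta|)^j/j!$. For small $c_1$,
$$
\frac{4\delta^2np}{v|\Gamma_\delta|}\le Cnt^\gamma\delta^{d+2}\le Cc_1^{d+2+\gamma}\frac{J^{2d+4}}{\log^{2d+3}n}\le\frac J{e^2}.
$$
Using $j!\ge(j/e)^j$, we obtain $E\|F_1-F_0\|_2^2\le4\sum_{j>J}e^{-j}\le4e^{-J}$. Summing over the grid, the total variation distance between the two mixtures is at most $|\Gamma_\delta|e^{-J/2}\le1/n$.

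Every test of the two hypotheses therefore errs with probability at least $1/3$ on some instance in $\mathcal P$. The Bayes labels at $z_0$ are opposite under the two hypotheses, and a wrong label costs at least $(t/2)\mu(z_0)\ge c\rho_n^{1+\lambda}$. The two values of $\tau_+-\tau_-$ differ by $t$. This proves both bounds involving $\rho_n$.

**The term $\alpha_n$.** This part is the usual hypercube argument. Take no noise, $\delta=c_1\alpha_n$, $p=\delta^\lambda/4$ and $\mu(z_0)=0$. Put $\eta(z_1)=0$ and $\eta(z_2)=1$. On the grid let $\eta=1/2\pm\delta$, with independent uniform signs. All these instances belong to $\mathcal P$.

Two sample laws that differ in one sign have Kullback–Leibler divergence at most $16\delta^2np/|\Gamma_\delta|$, which is at most $1/2$ for small $c_1$. By Pinsker's inequality, each grid point receives the non-Bayes label with probability at least $1/4$. The average excess error is thus at least $p\delta/2\ge c\alpha_n^{1+\lambda}$. ∎

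**Lemma 1.** *Let $z=\cosh(1/J)$. There are probability measures $\nu_0$ on $[-1,1]$ and $\nu_1$ on $[-1,1]\cup\{z\}$ with the same first $J$ moments and with $\nu_1(\{z\})>3/4$.*

*Proof.* Let $x_i=\cos(i\pi/J)$ for $0\le i\le J$, and let $l_i$ be the value at $z$ of the $i$th Lagrange basis polynomial. Then $P(z)=\sum_il_iP(x_i)$ whenever $\deg P\le J$, and $l_i$ has sign $(-1)^i$. Taking $P=1$ and $P=T_J$ gives $\sum l_i=1$ and $\sum|l_i|=\cosh1$. With $Z=(1+\cosh1)/2<4/3$, the measures
$$
\nu_0=\frac1Z\sum_{i\text{ even}}l_i\delta_{x_i},\qquad\nu_1=\frac1Z\Big(\delta_z+\sum_{i\text{ odd}}|l_i|\delta_{x_i}\Big)
$$
have the stated properties. ∎

### 5.2 Proof of Theorem 2

Write $\sigma=\sigma_n$ and $b=k'+1$. Note that $n\sigma^{d+\gamma}=\log n/\sigma^2$.

**Upper bound.** Take $k'=\lceil\log n/\sigma^2\rceil$. By Hoeffding's inequality, with probability at least $1-2/n$, every $\bar y_j$ is within $\sigma$ of its mean given the unlabeled sample. In particular, $\max_j\bar y_j\le1-\tau_++\sigma$.

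Let $u=C_1\sigma$ with $C_1$ large, and partition $\mathcal X$ into at most $(2/u)^d$ cubes of side at most $u$. Some cube meeting $\{\eta\ge1-u\}$ has mass at least $c_02^{-d}u^{d+\gamma}\ge2b/n$. With probability at least $1-1/n$, it holds at least $b$ examples. The neighborhood of any one of them has radius at most $u\sqrt d$, so $\max_j\bar y_j\ge1-\tau_+-C\sigma$.

The minimum is treated symmetrically. Thus $E|\hat\theta-\theta^*|^{1+\lambda}\le C(\sigma^{1+\lambda}+1/n)$. Since $1/n\le\alpha_n^{1+\lambda}$, Lemma 2 below gives the upper bound.

**Lower bound.** The term $\alpha_n^{1+\lambda}$ comes from Theorem 1. For the other term we use the supports of Section 5.1. With probability $1-o(1)$, each of $z_1,z_2$ holds at least $n/5$ examples. The neighbors of $z_0$ then all lie at $z_0$ or $z_1$.

We also use the following consequence of the Berry–Esseen theorem. If $\pi$ stays in a compact subset of $(0,1)$, then uniformly in $j\ge1$,
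$$
\Pr[\mathrm{Bin}(j,\pi)\ge j\pi]\ge c,\qquad\Pr[\mathrm{Bin}(j,\pi)\le j\pi]\ge c. \tag{6}
$$
Put $\omega=n\sigma^\gamma/(4|\Gamma_\sigma|)\asymp\log n/\sigma^2$.

*Case 1: $b\ge4\omega$.* Here the neighborhoods blur the anchors. Take no noise, $\delta=\sigma$ and $p=\sigma^\gamma/4$. Color the grid as a checkerboard, with at least half of it black. Set $\eta=1$ on black points, $\eta=1-\sigma$ on white points and at $z_1$, and $\eta(z_2)=0$. With $\zeta=\sigma/(72d)$, set $\eta(z_0)=1/2-\zeta$ and $\mu(z_0)=\zeta^\lambda/4$. This instance belongs to $\mathcal P$. With probability $1-o(1)$, each grid point holds between $\omega/2$ and $2\omega$ examples.

Consider a neighborhood centered at a grid point $x$, and suppose that $a$ of its $b$ examples lie at black points. Take a black point other than $x$ that the neighborhood meets. One grid step toward $x$ leads to a white point strictly closer to $x$, all of whose examples are in the neighborhood. Each white point is reached from at most $2d$ black points. Hence
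$$
a\le2\omega+8d(b-a),\qquad\text{so}\qquad b-a\ge b/(18d).
$$
Neighborhoods centered at $z_0,z_1,z_2$ have $a=0$.

Every neighborhood therefore has at least $b\sigma/(18d)$ zero labels in conditional expectation. Since $b\sigma/\log n\to\infty$, Chernoff's bound gives $\max_j\bar y_j\le1-\sigma/(36d)$ with probability $1-o(1)$. The point $z_2$ gives $\min_j\bar y_j=0$, so $\hat\theta\le1/2-\zeta$.

Given the unlabeled sample, $kf_k(z_0)$ stochastically dominates $\mathrm{Bin}(k,1/2-\zeta)$. By (6), R$k$NN wrongly predicts $1$ at $z_0$ with probability at least $c-o(1)$.

*Case 2: $b<4\omega$.* Here the largest average overshoots. Take $\tau_-=0$, $\tau_+=\bar\tau/2$, $\delta=n^{-1/(10d)}$ and $p=1/4$. Write $\beta=1-\tau_+$ and $v=\beta(1-\beta)$. Set $\eta=1$ on the grid and at $z_2$, and $\eta(z_1)=0$. With $\zeta=c_2\sigma$, set $\eta(z_0)=1/2+\zeta$ and $\mu(z_0)=\zeta^\lambda/4$. This instance also belongs to $\mathcal P$.

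Since $b\le Cn^{2/3}\log n$, each grid point holds at least $b$ examples with probability $1-o(1)$. Choosing one neighborhood at each grid point gives $|\Gamma_\delta|\asymp n^{1/10}$ independent averages with law $\mathrm{Bin}(b,\beta)/b$.

The likelihood ratio of $b$ Bernoulli$(\beta+4\zeta)$ labels to $b$ Bernoulli$(\beta)$ labels has second moment $(1+16\zeta^2/v)^b$. By (6) and the Cauchy–Schwarz inequality, for small $c_2$,
$$
\Pr[\mathrm{Bin}(b,\beta)\ge b(\beta+4\zeta)]\ge c\,e^{-16b\zeta^2/v}\ge c\,n^{-1/20}.
$$
So $\hat\theta\ge\beta/2+2\zeta>f(z_0)$ with probability $1-o(1)$. Since $f(z_1)=0$, the vote $kf_k(z_0)$ is stochastically dominated by $\mathrm{Bin}(k,f(z_0))$. By (6), R$k$NN wrongly predicts $0$ at $z_0$ with probability at least $c-o(1)$.

In both cases the expected excess error is at least $c\zeta^{1+\lambda}\asymp\sigma^{1+\lambda}$, uniformly in $k$ and $k'$. ∎

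**Lemma 2.** *Let $k=\lceil\alpha_n^{-2}\rceil$, and let $\hat\theta$ be any function of the sample. On $\mathcal P$,*
$$
E\big[\mathcal E(I[f_k\ge\hat\theta])\big]\le C\alpha_n^{1+\lambda}+C\,E|\hat\theta-\theta^*|^{1+\lambda}.
$$

*Proof.* Draw a test point $x\sim\mu$. Let $\Delta=|\eta(x)-1/2|$, and let $r$ be the distance from $x$ to its $k$th neighbor. Let $Z$ be $f_k(x)$ minus its mean given $x$ and the unlabeled sample. By (1), disagreement with the Bayes classifier forces one of $|\hat\theta-\theta^*|$, $|Z|$ and $Lr$ to be at least $\kappa\Delta/3$. We bound the expectation of $\Delta$ on each of these three events.

On the first event, the Tsybakov condition gives $C\,E|\hat\theta-\theta^*|^{1+\lambda}$. On the second, Hoeffding's inequality gives
$$
2E\big[\Delta e^{-2k\kappa^2\Delta^2/9}\big]\le2C_0\sum_{i\ge1}(i\alpha_n)^{1+\lambda}e^{-c(i-1)^2}\le C\alpha_n^{1+\lambda}.
$$
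On the third, use $\Delta\le\alpha_n^{1-d}\Delta^d$ when $\Delta>\alpha_n$. This gives $C_0\alpha_n^{1+\lambda}+C\alpha_n^{1-d}E[r^d]$.

A standard packing argument (cf. Biau and Devroye, 2015) bounds the last moment. Among the $n+1$ points consisting of $x$ and the sample, let $r_i$ be the distance from the $i$th point to its $k$th nearest other point. The open balls of radii $r_i/2$ around these points overlap at most $k$ times. Indeed, if $k+1$ of them shared a point, the center with the largest $r_i$ would have $k$ other points at distance less than $r_i$. Comparing volumes gives $\sum_ir_i^d\le Ck$, and exchangeability gives $E[r^d]\le Ck/n$. Finally, $\alpha_n^{1-d}k/n\le2\alpha_n^{1+\lambda}$. ∎

### 5.3 Proof of Theorem 3

By symmetry it suffices to treat $\hat\tau_+$. Put $M=1-\tau_+$. Then $f$ is $L$-Lipschitz, $f\le M$, and $\{\eta\ge1-u\}\subseteq\{f\ge M-u\}$.

By Lemma 3(a) below, the median at scale $h$ exceeds $M$ with probability at most
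$$
2^{r_h}h^{r_h/4}\le h^{r_h/8}\le n^{-2}. \tag{7}
$$
There are at most $\log_2n$ scales, so $\hat\tau_+\ge\tau_+$ except with probability $n^{-2}\log_2n$.

For the other inequality, we may assume that $u$ is below a small constant depending on $d$ and $L$, since otherwise it is trivial. Choose a dyadic $h$ with
$$
8u\log^2(1/u)\le h<16u\log^2(1/u).
$$
Then $h\le h_0$, and $h\ge1/n$ by (5). Also $\frac12\log(1/u)\le\Lambda\le\log(1/u)$. Since $h/(\varepsilon\Lambda)^2\le t\le2h/(\varepsilon\Lambda)^2$, we get $u\le t\le128u/\varepsilon^2$.

Moreover $r_h\le18\log n/\Lambda$ and $N\ge n/(4r_h)$. Using (5) and $8^{d+2}\ge432$,
$$
6w\le\frac{432\log n}{nh^{d+2}}\le\mu(\eta\ge1-u)\le\mu(f\ge M-t).
$$
Lemma 3(b) and the calculation (7) show that the median at this scale is at least $M-Bt$, except with probability $n^{-2}$. The total failure probability is at most $1/n$. ∎

**Lemma 3.** *Let $f$ be $L$-Lipschitz with $f\le M\le1$, and let $h\le h_0$. The output $U$ of Algorithm 1 satisfies:*

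*(a) $\Pr[U>M]\le\sqrt h$;*

*(b) $\Pr[U<M-Bt]\le\sqrt h$, provided that $\mu(f\ge M-t)\ge6w$.*

*Proof.* We may assume $w\le1$. Let $f_Q$ denote the $\mu$-average of $f$ on $Q$. The oscillation of $f$ on a level-$\ell$ cube is at most $Kh_\ell$. There are at most $2\Lambda^{2d}h^{-d}$ cubes over all levels. Below, $o(\cdot)$ refers to $h\to0$ and is uniform given $d$ and $L$.

*Step 1: the pilot sample.* Except with probability $o(\sqrt h)$, every cube $Q$ of every level $\ell$ satisfies
$$
Q\text{ heavy}\ \Rightarrow\ |\hat f_Q-f_Q|\le Kh_\ell,\qquad Q\text{ dense}\ \Rightarrow\ \mu(Q)\ge wh_\ell^d/2. \tag{8}
$$
For a given cube, the first implication fails with probability at most $2h^{2K^2}\le2h^{2d}$, by Hoeffding's inequality. The second fails with probability at most $\exp(-Nwh_\ell^d/6)$, by Chernoff's bound, and $Nwh_\ell^d\ge\Lambda^{1-2d}h^{-2}$.

Let $S=\{f\ge M-t\}$. In case (b), Chernoff's bound also gives $\hat\mu(S)\ge3w$, except with probability $o(\sqrt h)$. From now on we condition on a pilot sample with these properties.

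The irregular cells are covered by the maximal cubes that are not dense. These cubes are disjoint, so the irregular cells have total $\hat\mu$-mass at most $w$. If $R\in G_s$ with $s<m$, then $R_{s+1}$ is not heavy. Therefore, for each level-$s$ cube $Q$,
$$
\sum_{R\in G_s,\ R\subseteq Q}\hat\mu(R)\le W_sh_s^d,\qquad\text{and so}\qquad\sum_{R\in G_s}\hat\mu(R)\le W_s. \tag{9}
$$

*Step 2: the truncation error.* Fix $s<m$, $\theta$ and $R\in G_{s,\theta}$. Write $H$, $J$, $q_\ell$ for $H_s$, $J_s$, $q_{s,\ell}$. Define
$$
g_s=\frac{f_{R_s}-\theta}H,\qquad g_\ell=\frac{f_{R_\ell}-f_{R_{\ell-1}}}H\quad(\ell>s),\qquad P_R=P_s(g_s,\dots,g_m).
$$
By (8) and the definition of $G_{s,\theta}$, every partial sum $g_s+\dots+g_\ell=(f_{R_\ell}-\theta)/H$ lies in $[-1,1]$. For $\ell>s$ we have $|g_\ell|\le e_\ell:=2Kh_\ell/H\le1$.

Suppose that $\theta\ge M-(B-6K)t$. The partial sums are then at most $\varrho=(B-6K)t/H$, and $\varrho+3e_\ell\le2^{s-\ell}$. Put $x_\ell=J2^{(s-\ell)/2}\ge7\cdot2^{(m-\ell)/2}$. Lemma 4 below and (3) give
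$$
\Big|P_R-T_J\Big(1+\frac{f_R-\theta}H\Big)\Big|\le\sum_{\ell=s+1}^m2^{-4x_\ell}e^{\sqrt2x_\ell}\le\sum_{\ell=s+1}^me^{-x_\ell}\le1. \tag{10}
$$

*Step 3: the random error.* Here $\theta$ is arbitrary. Since $w\le1$, we have $N/\Lambda\ge h^{-d-2}\ge2^{m+1}$. So a level-$\ell$ fold has at least $2^{-\ell-2}N/\Lambda$ examples. By (8), its expected count in a dense level-$\ell$ cube, or in the parent of such a cube, is at least $2^{-\ell(d+1)-3}h^{-2}$. The probability that any of these counts vanishes is $o(\sqrt h)$.

For the analysis we may therefore give an empty cube $Q$ the value $f_Q$ in place of $0$. Each $\hat f^{\ell,i}_Q$ in use is then unbiased. With $Z$ denoting its binomial count, its variance is at most
$$
E\frac{I[Z>0]}{4Z}\le E\frac1{2(Z+1)}\le\frac1{2EZ}\le4\cdot2^{\ell(d+1)}h^2 .
$$
Consequently $E\hat g_{\ell,i}=g_\ell$, and
$$
\|\hat g_{\ell,i}\|_2\le1+\frac4B2^{s+\ell(d+1)/2}\le2^{-(\ell+1)}\,2^{(d+3)(\ell+1)} .
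$$
The factors in each monomial of $\hat P_R$ come from different folds, so $E\hat P_R=P_R$. The coefficients of $T_J(1+g_s+\dots+g_m)$ are nonnegative, and $\sum_\ell2^{-(\ell+1)}\le1$. The triangle inequality in $L^2$ thus gives
$$
\|\hat P_R\|_2\le2^{(d+3)\sum_\ell(\ell+1)q_\ell}\,T_J(2)\le\exp\Big((d+4)\sum_{\ell=s}^m(\ell+1)q_\ell\Big)\le h^{-1/8}.
$$
The second inequality uses $T_J(2)\le e^{q_s}$. The third uses (4), the value of $\varepsilon$, and $\sum_{\ell\ge0}(\ell+1)^22^{-\ell/2}<68$.

If $R$ and $R'$ lie in different level-$s$ cubes, then $\hat P_R$ and $\hat P_{R'}$ are uncorrelated. To see this, condition on the level-$s$ cube of every example in the folds. The two statistics then depend on disjoint sets of independent examples, and their conditional means are still $P_R$ and $P_{R'}$.

By (9), each level-$s$ cube contributes at most $W_s^2h_s^{2d}h^{-1/4}$ to the variance of $V_{s,\theta}$. There are $h_s^{-d}$ such cubes, and each contributes for at most $3B\Lambda^2$ values of $\theta$. Chebyshev's inequality yields
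$$
\sum_{s<m}\sum_\theta\Pr\big[|V_{s,\theta}-EV_{s,\theta}|>W_s\big]\le6B\Lambda^2h^{d-1/4}=o(\sqrt h).
$$
We may thus assume that, for all $s<m$ and all $\theta$,
$$
\Big|V_{s,\theta}-\sum_{R\in G_{s,\theta}}\hat\mu(R)P_R\Big|\le W_s. \tag{11}
$$
For small $h_0$, all the excluded events together have probability at most $\sqrt h$.

*Step 4: part (a).* Let $\theta\ge M$. The argument of $T_J$ in (10) then lies in $[0,1]$, so $P_R\le2$. By (9) and (11), $V_{s,\theta}\le3W_s$ for every $s<m$, and $\theta$ is not rejected. For $R\in G_m$, (8) gives $\hat f_R-Kt\le f_R\le M$. Hence $U\le M$.

*Step 5: part (b).* The regular cells that meet $S$ have $\hat\mu$-mass at least $2w$. So for some $s\le m$, the cells of $G_s$ that meet $S$ have $\hat\mu$-mass at least $2^{-s}w$. Each of them has $f_R\ge M-(K+1)t$. If $s=m$, then (8) gives $U\ge M-(3K+1)t\ge M-Bt$.

Suppose that $s<m$. Let $\theta$ be the largest multiple of $t$ not exceeding $M-(K+D+1)t$. Then $\theta\ge M-(B-6K)t$, so (10) applies. If $\theta<0$, the claim follows from $U\ge0$.

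Otherwise, every cell $R\in G_s$ that meets $S$ belongs to $G_{s,\theta}$, because
$$
|\hat f_{R_s}-\theta|\le2Kh_s+(B-6K)t\le(B-2K)h_s .
$$
Such a cell has $f_R-\theta\ge Dt$. By (3),
$$
T_J\Big(1+\frac{f_R-\theta}H\Big)\ge\tfrac12e^{(s+1)\sqrt D}\ge\tfrac12\,2^{(s+1)(d+6)} .
$$
For every other cell of $G_{s,\theta}$, this quantity is at least $-1$. Combining (9), (10) and (11),
$$
V_{s,\theta}\ge2^{(s+1)(d+5)}w-3W_s\ge5W_s .
$$
So $\theta$ is rejected, and $U\ge\theta\ge M-Bt$. ∎

**Lemma 4.** *Let $P$ be obtained from $T_J(1+g_s+\dots+g_m)$ by deleting the monomials in which some $g_\ell$ has exponent above $q_\ell$, where $q_s\ge J$. Suppose that all partial sums $g_s+\dots+g_\ell$ lie in $[-1,\varrho]$, with $\varrho\ge0$. Suppose also that $|g_\ell|\le e_\ell$ for $\ell>s$, where $e_{\ell+1}=e_\ell/2$. Then*
$$
|P-T_J(1+g_s+\dots+g_m)|\le\sum_{\ell=s+1}^m2^{-q_\ell}\,T_J(1+\varrho+3e_\ell).
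$$

*Proof.* We truncate the variables one at a time, starting from the finest. After $g_{\ell+1},\dots,g_m$ have been truncated, the polynomial is
$$
P^{(\ell)}=\sum_{j}T_J^{(|j|)}(1+g_s+\dots+g_\ell)\prod_{i>\ell}\frac{g_i^{j_i}}{j_i!},
$$
where the sum is over $0\le j_i\le q_i$ and $|j|=\sum_{i>\ell}j_i$. Thus $P^{(m)}$ is the original polynomial, and $P^{(s)}=P$.

Passing from $P^{(\ell)}$ to $P^{(\ell-1)}$ replaces each derivative by its Taylor polynomial of degree $q_\ell$ in $g_\ell$. The intermediate point in Lagrange's remainder lies in $[0,1+\varrho]$. Put $\Phi(y)=T_J(1+\varrho+y)$, which has nonnegative coefficients. By (2),
$$
|P^{(\ell)}-P^{(\ell-1)}|\le2^{-q_\ell-1}\sum_j\Phi^{(|j|+q_\ell+1)}(0)\,\frac{(2e_\ell)^{q_\ell+1}}{(q_\ell+1)!}\prod_{i>\ell}\frac{e_i^{j_i}}{j_i!}.
$$
The sum consists of some of the terms in the multinomial expansion of $\Phi(2e_\ell+e_{\ell+1}+\dots+e_m)$. It is therefore at most $\Phi(3e_\ell)$. Summing over $\ell$ proves the lemma. ∎

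### 5.4 Proof of Theorem 4

Let $u=C_1\rho_n$. For large $n$ we have $\log(1/u)\ge\log n/(2(d+2+\gamma))$. By the anchor condition, the left side of (5) is then at least
$$
c_0\,n\,u^{d+2+\gamma}\log^{2d+4}(1/u)\ge c\,C_1^{d+2+\gamma}\log n .
$$
So (5) holds for both classes if $C_1$ is large enough. Theorem 3 gives $|\hat\tau_\pm-\tau_\pm|\le C\rho_n$ with probability at least $1-2/n$, and these errors never exceed $1$. This proves the second claim.

For $\hat\theta=(1+\hat\tau_--\hat\tau_+)/2$, it also gives $E|\hat\theta-\theta^*|^{1+\lambda}\le C\rho_n^{1+\lambda}+2/n$. The first claim follows from Lemma 2 and $1/n\le\alpha_n^{1+\lambda}$. ∎

## 6 Conclusion

We have determined, up to constant factors, the cost of unknown noise proportions for Lipschitz classification with an arbitrary marginal. The plain nearest neighbor vote is sufficient for the optimal rate in every regime. The extreme local averages that set the threshold of R$k$NN are sufficient only when $\gamma<\lambda$. Replacing them saves a factor $\log n$ in sample size when $\gamma=\lambda$, and $\log^{2d+4}n$ when $\gamma>\lambda$. No learner can save more.

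The constants in Algorithm 1 were chosen for the proof and are far too conservative for practical sample sizes, so we make no empirical claim. A practical version, and one that does not need an upper bound on $L$, are left for future work.
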